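\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A sharp spectral criterion for detecting low-rank change points\\ in long sequences of sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $T$ independent inhomogeneous random graphs on $n$ nodes. Their mean is piecewise constant in time, with entries at most a known $\rho=o(1)$. For a change point between segments of lengths $a$ and $b$, put $m=ab/(a+b)$, and let $\theta_1\ge\theta_2\ge\cdots$ be the singular values of the jump in units of $\sqrt{n\rho/m}$. We show that for jumps of bounded rank, detectability is decided by comparing $n\sum_iJ(\theta_i)$ with $\log(T/m)$. Here $J(\theta)=(\theta^2-\theta^{-2})/4-\log\theta$ for $\theta>1$, and $J=0$ otherwise. Above this threshold, a randomized polynomial-time algorithm detects the change point and localizes it at the oracle rate up to a logarithm. It needs no lower bound on the degrees and no condition on the eigenvectors. Given a bound $e^{o(n)}$ on the number of change points, it finds all of those above the threshold simultaneously, without false discoveries. Below the threshold, every test is asymptotically powerless against the least favourable eigenvectors, provided that $a\asymp b$, $T/m\to\infty$ and $mn\rho\gg1+\theta_1^2$. The criterion reduces to an operator norm condition when $\log(T/m)\ll n$ and to a Frobenius norm condition when $\log(T/m)\gg n$. In between, neither norm determines it.
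\end{abstract}

\section{Introduction}

Social, biological and communication networks are often recorded many times on the same set of nodes. A basic question about such a record is when the mechanism generating the edges changed. Change point analysis goes back to Page \cite{Page}. This paper concerns its offline form, in which the whole record is available. Two features make the network version hard: a snapshot may have very few edges, and a long record gives many opportunities for false alarms.

Existing theory measures a change by a matrix norm. Wang, Yu and Rinaldo \cite{WYR} use the Frobenius norm and find the threshold for consistent localization up to a power of $\log T$. For the operator norm, the separation rate was found up to logarithmic factors by Ghoshdastidar et al.\ \cite{GGCL} for two samples. Enikeeva and Klopp \cite{EK} did the same for one change point, under a weaker notion of sparsity than ours. Fan et al.\ \cite{FLLS} treat low-rank networks with sparse changes.

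Our starting point is the paper of Bhattacharyya, Chatterjee and Mukherjee \cite{BCM}. Its aim is to find \emph{all detectable} change points, however sparse the networks and however numerous the changes. Let $d$ be $n$ times the largest edge probability, and let $\kappa$ be the minimal spacing. Their CUSUM statistics, built from degree-trimmed adjacency matrices, are stated to succeed for jumps whose operator norm exceeds a threshold of order at least
\begin{equation}\label{eq:BCM}
\sqrt{\frac d\kappa\Big(1+\frac{\log(T/\kappa)}{\log n}\Big)}.
\end{equation}
Their lower bound has order $\sqrt{d/\kappa}$. This leaves open which change points are in fact detectable. What is the right measure of the size of a jump, and how fast must it grow with the length of the record? We answer both questions, with exact constants, for jumps of bounded rank.

\subsection{Problem Description}

We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(T)}$ on $n$ nodes, with zero diagonals. The entries $A^{(t)}_{ij}\sim\mathrm{Ber}(P^{(t)}_{ij})$, for $i<j$ and $t\le T$, are independent. We are given $\rho$ such that all $P^{(t)}_{ij}\le\rho$, and we put $d=n\rho$. The change points $\tau_1<\dots<\tau_K$ are the times $t$ with $P^{(t)}\ne P^{(t+1)}$. With $\tau_0=0$ and $\tau_{K+1}=T$, define
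\begin{gather*}
a_k=\tau_k-\tau_{k-1},\qquad b_k=\tau_{k+1}-\tau_k,\qquad m_k=\frac{a_kb_k}{a_k+b_k},\\
\Delta_k=P^{(\tau_k+1)}-P^{(\tau_k)},\qquad \theta_{k,i}=\sqrt{m_k/d}\;s_i(\Delta_k),
\end{gather*}
where $s_i$ is the $i$th largest singular value. We call $a_k$ and $b_k$ the cushions of $\tau_k$.

The risk of a test is the sum of its worst-case errors of the two kinds. As in \cite{BCM}, two hypotheses are \emph{consistently distinguishable} if some test has risk tending to $0$. They are \emph{asymptotically indistinguishable} if every test has risk at least $1-o(1)$. All limits are taken as $n\to\infty$.

\subsection{Our results}

Define
\begin{equation}\label{eq:J}
J(\theta)=\frac{\theta^2-\theta^{-2}}4-\log\theta\quad(\theta>1),\qquad J(\theta)=0\quad(0\le\theta\le1).
\end{equation}
Fix $\eps>0$ and an integer $r$.

\begin{itemize}
\item \emph{Upper bound} (Theorem \ref{thm:upper}). Let $n$ be large and $\rho$ small. With probability at least $1-\beta$, Algorithm 2 finds any given change point that satisfies
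\[
n\sum_{i\le r}J\big((1-\eps)\theta_{k,i}\big)\ge\log(T/m_k)+C\log(1/\beta).
\]
The localization error is at most $C\rho\|\Delta_k\|^{-2}\log(n\theta_{k,1}^2/\beta)$, and the probability of any false discovery is at most $(K+1)\beta$. Nothing else is assumed about $T$, the degrees, or the ranks and eigenvectors of the matrices. The term $C\log(1/\beta)$ can be absorbed into $\eps$ if $\log(1/\beta)=o(n)$.

\item \emph{Lower bound} (Theorem \ref{thm:lower}). Suppose that $\rho\to0$, $a\asymp b$, $T/m\to\infty$ and $md\gg1+\theta_1^2$. If
\[
n\sum_{i\le r}J\big((1+\eps)\theta_i\big)\le\log(T/m),
\]
then the class of changes with cushions $a,b$ and asymptotically these singular values is asymptotically indistinguishable from no change.

\item \emph{The testing problem of \cite{BCM}} (Corollary \ref{cor:minimax}). Suppose that $\rho\to0$, $\kappa d\to\infty$, $T/\kappa\to\infty$ and $\log(T/\kappa)=o(n\kappa d)$, and allow up to $K_0$ change points, where $2\le K_0=o(T/\kappa)$. Then the minimax detection threshold in operator norm is asymptotically
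\[
\sqrt{d/\kappa}\;J^{-1}\big(n^{-1}\log(T/\kappa)\big).
\]
\end{itemize}

So the correct denominator in \eqref{eq:BCM} is $n$ rather than $\log n$. The length of the record does not even affect the leading constant until $T/\kappa$ is exponential in $n$.

For bounded rank, the criterion reads $m\|\Delta\|^2>d$ when $\log(T/m)\ll n$. It reads $m\|\Delta\|_F^2>4\rho\log(T/m)$ when $\log(T/m)\gg n$. The two norms in the literature are thus the two limits of one functional, and in between neither suffices. For example, $\sum_iJ(\theta_i)$ is about $0.06$, $0.24$ and $0.49$ for the spectra $(\sqrt2,\sqrt2)$, $(2,0)$ and $(2,2)$. The first two have equal Frobenius norms and the last two have equal operator norms.

Localization is accurate as soon as the threshold is passed: the error is $O(m_k\log(n/\beta)/n)$. By comparison, the bound of \cite{BCM} at its own threshold has the order of the window length.

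\medskip
The function $J$ is known from Gaussian models. It is the rate function of the largest eigenvalue of the Gaussian orthogonal ensemble (GOE) at $\theta+1/\theta$ \cite{BDG}, and the eigenvalue term of the Killip--Simon sum rule \cite{KS}. Related error exponents and free energies of spiked Gaussian models are computed in \cite{BDMN,LM,GH}. Our lower bound transfers such a computation to graphs by the Lindeberg method, as in \cite{DAM}.

The main contribution is that the Gaussian exponent can be \emph{attained}, in polynomial time, for arbitrary sparse inhomogeneous networks. This calls for false alarm probabilities as small as $e^{-\gamma n}$. At the scale $\sqrt d$, the concentration bounds for trimmed graphs \cite{LLV} give only polynomially small ones. Non-backtracking methods \cite{SM} reach $\theta=1$ under rank, degree and delocalization assumptions, but the guarantees there do not provide such probabilities either.

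We avoid large deviation estimates for the spectrum altogether. The edges are revealed in random order, and we bet on which side of a candidate time each new edge falls. This is testing by betting \cite{SR,Ram}, and it controls false alarms whatever estimate of $\Delta$ guides the bets. The logarithmic gain is an integral of the accuracy of that estimate, as in the I-MMSE identity \cite{GSV}. We therefore construct an estimator that does as well as optimal shrinkage does in Gaussian noise (cf.\ \cite{GD}). Its first step uses coloured walks, in the spirit of \cite{HS,DHS}, but of bounded length. Its second step, which appears to be new, repeatedly halves a subspace using fresh edges. Finally, reverse hypercontractivity \cite{MOS}, which was used for converses in \cite{LHV}, raises a constant power to $1-\beta$.

We do not determine the sharp threshold for growing rank, for bounded $md$, or for finding exponentially many change points simultaneously. For jumps of high rank, the condition of \cite{WYR} can be weaker than ours. The constants in our algorithms have not been optimized.

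\subsection{Outline of the paper}

The algorithms are given in \S\ref{sec:methods}. We prove the lower bound in \S\ref{sec:lower}, analyse a single window in \S\ref{sec:single}, and treat multiple change points in \S\ref{sec:multiple}.

\section{Change Point Detection Methods}\label{sec:methods}

\subsection{Notations}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product, and $|x|$ for the Euclidean norm. For a random matrix, $\tn F=(\E\|F\|_F^2)^{1/2}$. An index $e$ denotes a pair $\{i,j\}$ of distinct nodes. The matrix $E_e$ has ones at $(i,j)$ and $(j,i)$, and zeros elsewhere. \emph{Leading} eigenvectors are those whose eigenvalues are largest in modulus. Independence of the entries of a symmetric matrix refers to the entries above the diagonal. We put $(q)_j=q(q-1)\cdots(q-j+1)$.

Let $g_u(\theta)=(\theta-1/(u\theta))_+^2$, with $g_u(0)=0$. Integration gives
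\begin{equation}\label{eq:Jint}
J(\theta)=\frac14\int_0^1g_u(\theta)\,du\le\frac{\theta^2}4 .
\end{equation}
Since $J'(x)=\frac x2(1-x^{-2})^2$ for $x\ge1$, for each $\eps>0$ there is $c_\eps>0$ with
\begin{equation}\label{eq:slack}
J((1+\eps)x)\ge J(x)+c_\eps x^2\qquad(x\ge1).
\end{equation}

\subsection{Network Data and Model}

Fix an integer $L$. A \emph{window} is a tuple $(N,t,a_0,b_0)$, where the scale $N\in\{1,2,4,\dots\}$ divides $t$ and $1\le a_0,b_0\le L$. Its left and right \emph{blocks} of snapshots are
\[
\begin{array}{lll}
(t-a_0,\,t] & \text{and }\ (t,\,t+b_0] & \text{if }N=1,\\
(t-N-a_0N,\,t-N] & \text{and }\ (t+2N,\,t+2N+b_0N] & \text{if }N\ge2.
\end{array}
\]
Both blocks must lie in $\{1,\dots,T\}$. For $N\ge2$ we call $(t-N,t+2N]$ the \emph{gap}. Put
\[
\mu=\frac{a_0b_0}{a_0+b_0},\qquad m=N\mu,\qquad\sigma^2=d/m .
\]

Cut each block into $N$ consecutive groups of equal size. The \emph{cell} $\alpha=(e,s)$ consists of the entries at $e$ in the $s$th left group and the $s$th right group. Let $\bar x_\alpha$ and $\bar y_\alpha$ be their averages over these two groups, and let $\xi_\alpha=\bar y_\alpha-\bar x_\alpha$. A cell is \emph{empty} if all its entries vanish.

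Give each cell an independent uniform \emph{arrival time} $U_\alpha\in(0,1]$. Let $\cF_u$ be generated by the labels, contents and arrival times of the \emph{nonempty} cells with $U_\alpha\le u$, together with the auxiliary random choices in Algorithm 1. For an interval $I$, set
\[
Y(I)=\frac1{N|I|}\sum_{\alpha=(e,s):\,U_\alpha\in I}\xi_\alpha E_e .
\]
This matrix is $\cF_u$-measurable if $I\subset(0,u]$.

\subsection{Multiple change-point detection and localization}

\subsubsection{Estimating the jump}

The first algorithm returns an $\cF_{u+h}$-measurable estimate of the jump. Put $u_j=u+hj/(j+1)$ and $I_j=(u_j,u_{j+1}]$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1:} Subspace Halving\\
\textbf{Input:} A window; $u,h>0$ with $u+h<1$; constants $r,\delta,\ell,q,R$.\\
\textbf{Output:} A matrix $\hD$ of rank at most $4r+R$.
\begin{enumerate}
\item Cut $(0,u]$ into $q$ equal intervals, and let $Y_1,\dots,Y_q$ be their matrices $Y(\cdot)$. Form the symmetric matrix
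\[
M=\frac1{(q)_\ell}\sum_{c_1,\dots,c_\ell\text{ distinct}}Y_{c_1}\cdots Y_{c_\ell}.
\]
Let $n_0$ be the largest power of two not exceeding $\delta n$. Let $\Pi_0$ project onto the $n_0$ leading eigenvectors of $M$.
\item For $j=0,1,\dots$, while $n_j:=2^{-j}n_0\ge4r$, let $\Pi_{j+1}$ project onto the $n_j/2$ leading eigenvectors of $\Pi_jY(I_j)\Pi_j$ in the range of $\Pi_j$. Let $j_*$ be the first $j$ with $n_j<4r$.
\item Choose $R$ vectors uniformly, without replacement, from an orthonormal eigenbasis of $Y((0,u])$. Let $\Pi$ project onto the span of these vectors and the range of $\Pi_{j_*}$. Return $\hD=\Pi Y(I_{j_*})\Pi$.
\end{enumerate}}}

\subsubsection{Betting statistics}

Define
\[
\phi_\mu(z;x,y)=z(y-x)-\frac{z^2}{2\mu}\big(y\one_{z>0}+x\one_{z<0}\big).
\]
Let $1/h\ge3$ be an integer. For $1\le i\le1/h-2$, let $\hD_i$ be the output of Algorithm 1 with $u=ih$. The \emph{window statistic} is
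\begin{equation}\label{eq:S}
S=\sum_{i=1}^{1/h-2}\ \sum_{\alpha=(e,s):\ (i+1)h<U_\alpha\le(i+2)h}\phi_\mu\Big(\frac\mu\rho(\hD_i)_e;\ \bar x_\alpha,\bar y_\alpha\Big).
\end{equation}

For localization we use the last estimate, $\hD_*=\hD_{1/h-2}$. Let $H\in\{1,2,4,\dots,N\}$, and let $t'$ be a multiple of $H$ in $[t,t+N)$. The \emph{local statistic} is
\begin{equation}\label{eq:Sloc}
S'(t',H)=\sum_e\sum_{s=1}^H\phi_{1/2}\Big(\frac{(\hD_*)_e}{2\rho};\ A_e^{(t'+1-s)},A_e^{(t'+H-1+s)}\Big).
\end{equation}
If $N\ge2$, the snapshots in \eqref{eq:Sloc} lie in the gap and are independent of $\hD_*$. If $N=1$, then $H=1$ and $t'=t$, and we restrict the sum to the pairs $e$ with $U_{(e,1)}>1-h$. The statistic tests for a change point in
\[
\mathcal I(t',H)=[t'-H+1,\ t'+2H-2].
\]

\subsubsection{Window-based Algorithm}

Put $\pi_N=\{36L^3(1+\log(T/N))^2\}^{-1}$. Summing over the dyadic scales gives $\sum_N\pi_N\le1/(12L^3)$. The last step below is a bottom-up aggregation of local tests, of the kind used in \cite{PCV}.

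\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 2:} Change Point Detection by Betting\\
\textbf{Input:} $A^{(1)},\dots,A^{(T)}$; $\rho,\eps,\beta$; a number of runs $G$; the constants above.\\
\textbf{Output:} A collection of disjoint intervals.
\begin{enumerate}
\item Make $G$ runs with independent randomness. In each run, replace every entry $A_e^{(t)}$ of the original data, with probability $\eps/4$, by an independent $\mathrm{Ber}(\rho)$ variable. Then draw arrival times and compute all statistics of all windows. Let $\bar S$ and $\bar S'(t',H)$ be their maxima over the runs.
\item Flag a window of scale $N$ if $\bar S\ge\log\dfrac{GT}{\beta\pi_NN}$.
\item In a flagged window, declare $\mathcal I(t',H)$ a candidate if $\bar S'(t',H)\ge\log\dfrac{GN^2}{\beta\pi_NH^2}$.
\item Go through the candidates from shortest to longest. Keep each one that is disjoint from those already kept.
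\end{enumerate}}}

\section{Theory}

\subsection{Lower Bound}\label{sec:lower}

In this subsection $r$ and $\eps>0$ are fixed, and all other parameters may depend on $n$. The numbers $\theta_1,\dots,\theta_r$ may have either sign, and $\vartheta=\max_i|\theta_i|>0$. We say that $\Delta$ has \emph{asymptotic spectrum} $(\theta_i)$ if $\sqrt{m/d}\,\Delta$ is within Frobenius distance $o(\vartheta)$ of a symmetric matrix with eigenvalues $\theta_1,\dots,\theta_r,0,\dots,0$.

\begin{lem}\label{lem:lower}
Let $c_1,\dots,c_{\ell_0}\in[-1,1]$ and $m=\sum_sc_s^2$. Suppose that
\begin{equation}\label{eq:lowercond}
\rho\to0,\qquad\frac T{\ell_0}\to\infty,\qquad\frac{1+\vartheta^2}{md}\to0,\qquad n\sum_{i\le r}J((1+\eps)|\theta_i|)\le\log\frac T{\ell_0}.
\end{equation}
Then there exist $p\le\rho$ and a random symmetric matrix $\Delta$, with zero diagonal, asymptotic spectrum $(\theta_i)$ and $|\Delta_e|\le\min(p,\rho-p)$, such that the following two laws are at total variation distance $o(1)$.
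\begin{enumerate}
\item[(i)] All edge probabilities equal $p$.
\item[(ii)] Time is cut into $\lfloor T/\ell_0\rfloor$ consecutive stretches of length $\ell_0$ and a remainder. A stretch other than the first and the last is chosen uniformly. Its $s$th snapshot has edge probabilities $p+c_s\Delta_e$, and all other edge probabilities equal $p$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\chi\to\infty$ so slowly that $\chi\le\log n$ and $\omega\chi^6\to0$, where $\omega=(1+\vartheta)\chi^2/\sqrt{md}$. Put $p=(1-\omega)\rho$ and $v=p(1-p)$. Below we choose a random $n\times r$ matrix $V$ with $V^\top V=I+o(1)$ and rows of norm at most $\chi/\sqrt n$. Set
\[
\Theta_V=V\diag(\theta_i)V^\top,\qquad\Delta_e=\sqrt{nv/m}\,(\Theta_V)_e .
\]
All entries of $\Theta_V$ are at most $\vartheta\chi^2/n$ in modulus. Hence $|\Delta_e|\le\omega\rho$, and $\Delta$ has the required spectrum.

Let $\pr_0$ be the null law of one stretch and $\pr_1$ its law when it is chosen. Their likelihood ratio is $\cL=\E_V\cL_V$, where
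\[
\cL_V=\prod_{e,s}\Big(1+\frac{c_s\Delta_e(A^{(s)}_e-p)}v\Big).
\]
The likelihood ratio $\bar\cL$ of (ii) to (i) is, under (i), an average of $T'=\lfloor T/\ell_0\rfloor-2$ independent copies of $\cL$. Truncating these at $xT'$ and bounding the variance gives
\[
\E_0|\bar\cL-1|\le2\pr_1(\cL>xT')+\sqrt x\qquad(x>0).
\]
So it suffices to show that $\cL/T'\to0$ in $\pr_1$-probability. We may argue along subsequences.

\smallskip
\emph{Case 1: $(1+\eps/2)\vartheta\le1$.} Let $V$ have independent uniform entries $\pm n^{-1/2}$, conditioned on $\|V^\top V-I\|\le n^{-1/4}$. This event has probability $1-o(1)$. For two copies $V,V'$, the matrices $\Theta_V$ and $\Theta_{V'}$ have the same diagonal, so
\[
\E_0\cL_V\cL_{V'}\le\exp\big(\tfrac n2\ip{\Theta_V}{\Theta_{V'}}\big)\le\exp\big(\tfrac12\vartheta^2\|\sqrt nV^\top V'\|_F^2\big).
\]
Fix $V'$ and drop the conditioning on $V$. For any $r\times r$ matrix $F$,
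\[
\E\exp\ip F{\sqrt nV^\top V'}\le\exp\big(\tfrac12(1+n^{-1/4})\|F\|_F^2\big).
\]
Averaging over $F$ with independent $N(0,\vartheta^2)$ entries gives
\[
\E_1\cL=\E_0\cL^2\le(1+o(1))\big(1-(1+n^{-1/4})\vartheta^2\big)^{-r^2/2}=O(1).
\]
This suffices because $T'\to\infty$.

\smallskip
\emph{Case 2: $(1+\eps/2)\vartheta>1$.} By \eqref{eq:slack} and \eqref{eq:lowercond}, it suffices to prove that under $\pr_1$,
\begin{equation}\label{eq:LRgoal}
\log\cL\le n\sum_iJ(|\theta_i|)+o_\pr(n\vartheta^2).
\end{equation}
Let $V$ be a uniformly distributed orthonormal $r$-frame, conditioned on its rows having norm at most $\chi/\sqrt n$. This event has probability $e^{-o(n)}$. Indeed, write the frame as $W(W^\top W)^{-1/2}$ with $W$ standard Gaussian. All rows of $W$ have norm at most $\chi/2$ with probability $e^{-o(n)}$, while $W^\top W\succeq nI/4$ fails with probability at most $e^{-cn}$.

Condition on the frame $V_0$ that generated the data. All estimates below are uniform in $V_0$. Put
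\[
X_e=\frac1{\sqrt{mnv}}\sum_sc_s(A_e^{(s)}-p),\qquad\Xi_e=\frac1{mv}\sum_sc_s^2(A^{(s)}_e-p)^2 .
\]
Then $\E X_e=(\Theta_{V_0})_e$, $\Var X_e=(1+O(\omega))/n$ and $\E\Xi_e=1+O(\omega)$. Each factor of $\cL_V$ is within $2\omega$ of $1$, so
\[
\log\cL_V\le n\sum_e(\Theta_V)_eX_e-\frac{1-2\omega}2\,n\sum_e(\Theta_V)_e^2\,\Xi_e .
\]
Bernstein's inequality and a union bound over sign vectors show that, with probability $1-o(1)$,
\[
\max_{x,y\in[-1,1]^n}\Big|\sum_{i\ne j}x_iy_j(\Xi_{ij}-\E\Xi_{ij})\Big|\le\frac{Cn^2}{\sqrt{md}} .
\]
The entrywise square of $\Theta_V$ is a sum of $r^2$ rank-one matrices with entries at most $\vartheta^2\chi^4/n^2$ in modulus. Therefore, uniformly in $V$,
\begin{equation}\label{eq:LRexp}
\log\cL_V\le n\sum_e(\Theta_V)_eX_e-\frac n4\sum_i\theta_i^2+o_\pr(n\vartheta^2).
\end{equation}

Suppose first that $\vartheta\to\infty$. The ratio $\cL/\cL_{V_0}$ has mean one, so $\log\cL\le\log\cL_{V_0}+O_\pr(1)$. By \eqref{eq:LRexp} and Chebyshev's inequality, this is at most $\frac n4\sum_i\theta_i^2+o_\pr(n\vartheta^2)$. As $J(|\theta_i|)=\theta_i^2/4+o(\vartheta^2)$, we obtain \eqref{eq:LRgoal}.

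It remains to treat convergent $\theta_i$. Put $F(X)=\log\E_V\exp(n\sum_e(\Theta_V)_eX_e)$. By \eqref{eq:LRexp}, we need
\begin{equation}\label{eq:Fgoal}
F(X)\le n\sum_i\big(\theta_i^2/4+J(|\theta_i|)\big)+o_\pr(n).
\end{equation}
Let $X'$ be $\Theta_{V_0}$ plus a GOE matrix with off-diagonal variance $1/n$. For $j\le3$, the $j$th derivative of $F$ in one coordinate is $O(\chi^{2j})$. By the Efron--Stein inequality, $F(X)$ and $F(X')$ have variance $O(n\chi^4)$. Rosenthal's inequality gives $\E|X_e-\E X_e|^3\le Cn^{-1}(n^{-1/2}+(md)^{-1/2})$. Replacing one entry at a time and expanding to third order, we get
\[
|\E F(X)-\E F(X')|\le Cn\big(\chi^4\omega+\chi^6n^{-1/2}+\chi^6(md)^{-1/2}\big)=o(n).
\]
So it suffices to prove \eqref{eq:Fgoal} for $X'$. Restoring the diagonal costs $O_\pr(\chi^2\sqrt n)$, and removing the conditioning on $V$ costs $o(n)$. Hence
\[
F(X')\le\log\E_{V\text{ uniform}}\exp\big(\tfrac n2\ip{\Theta_V}{X'}\big)+o_\pr(n).
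\]

We now use two published results. Discard the $\theta_i$ that tend to zero. Match the positive ones, in order, with the largest eigenvalues of $X'$, and the negative ones with the smallest. The spectral distribution of $X'$ tends to the semicircle law, and by \cite{BN} the moduli of the matched eigenvalues tend to $t_i+1/t_i$, where $t_i=\max(1,|\theta_i|)$. For matrices with a semicircular bulk and such limits, \cite[Proposition 1]{GH} states that $n^{-1}$ times the logarithm above tends to $\sum_i\Phi(|\theta_i|,t_i)$, where
\[
\Phi(\theta,t)=\begin{cases}\theta^2/4,&\theta t\le1,\\[2pt]\frac12\big(\theta(t+t^{-1})-1-\log(\theta t)-\frac1{2t^2}\big),&\theta t>1.\end{cases}
\]
That proposition is stated for $t_i>1$. It extends to $t_i=1$ by moving the matched eigenvalues slightly outwards, because the normalized logarithm is Lipschitz in the operator norm. Finally $\Phi(\theta,\max(1,\theta))=\theta^2/4+J(\theta)$, which proves \eqref{eq:Fgoal}.
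\end{proof}

\begin{thm}[Undetectable change points]\label{thm:lower}
Let $m=ab/(a+b)$, and assume \eqref{eq:lowercond} with $\ell_0=a+b$. Consider the sequences with edge probabilities at most $\rho$ and three change points, the second of which has cushions $a,b$ and a jump with asymptotic spectrum $(\theta_i)$. This class is asymptotically indistinguishable from a single sequence with no change point. If $|\log(a/b)|=o(n)$, then $\log(T/\ell_0)$ in \eqref{eq:lowercond} may be replaced by $\log(T/m)$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:lower} with $c_s=-b/(a+b)$ for $s\le a$ and $c_s=a/(a+b)$ for $s>a$. Then $\sum_sc_s^2=m$, and the middle jump is $\Delta$.

For the last claim, note that the two logarithms differ by $o(n)$. Replace $\eps$ by $\eps/2$. By \eqref{eq:slack}, the left side of the last condition in \eqref{eq:lowercond} either becomes zero or drops by at least $cn$.
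\end{proof}

\subsection{A Single Window}\label{sec:single}

From now on $\rho\le1/(4L)$. The probability $p_\alpha$ that a cell is nonempty is then at most $2L\rho\le1/2$. A cell is \emph{seen by time $u$} if it is nonempty and $U_\alpha\le u$. Put
\[
w_\alpha(u)=\frac{\one\{\alpha\text{ is not seen by time }u\}}{1-up_\alpha}\le1+4L\rho .
\]
A window is \emph{pure} if its left block has a constant mean $P$ and its right block has a constant mean $Q$. In that case we write
\[
\Delta=Q-P,\qquad\theta_i=s_i(\Delta)/\sigma,\qquad\Delta(u)=\frac1N\sum_{\alpha=(e,s)}w_\alpha(u)\Delta_eE_e .
\]
In a pure window $\E\xi_\alpha=\Delta_e$, and
\begin{equation}\label{eq:cellmom}
\frac{\Var\xi_\alpha}N\le\frac{\sigma^2}n,\qquad\frac{\Delta_e^2}N\le L\rho\,\frac{\sigma^2}n .
\end{equation}

We use two standard facts about a symmetric matrix $Z$ with zero diagonal and independent centred entries. If the variances are at most $v$, then for deterministic $F$ and $F'$, expanding the square gives
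\begin{equation}\label{eq:sandwich}
\E\|F'ZF\|_F^2\le2v\|F'\|_F^2\|F\|_F^2 .
\end{equation}
If the entries are sub-Gaussian with variance proxy $v$, then a net argument gives
\begin{equation}\label{eq:net}
(\E\|Z\|^4)^{1/4}\le C\sqrt{nv}.
\end{equation}

\begin{lem}\label{lem:cells}
Let $I=(u,u']$.
\begin{enumerate}
\item[(a)] In any window, the cells with their arrival times are independent given $\cF_u$. If $f$ is a function of the contents of $\alpha$ that vanishes when $\alpha$ is empty, then
\[
\E[f\one\{U_\alpha\in I\}\mid\cF_u]=|I|\,w_\alpha(u)\,\E f .
\]
\item[(b)] In a pure window, given $\cF_u$, each of $Y(I)-\Delta(u)$ and $\Delta(u')-\Delta(u)$ has independent centred entries of variance at most $4\sigma^2/(n|I|)$.
\item[(c)] In a pure window, $(\E\|\Delta(u)-\Delta\|^4)^{1/4}\le C\sqrt{L\rho}\,\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
The field $\cF_u$ records a separate function of each independent cell, and a cell is unseen with probability $1-up_\alpha$. This gives (a), and shows that $w_\alpha$ is a martingale with mean one and values in $[0,2]$. Part (b) follows from these facts and \eqref{eq:cellmom}, on taking $f=\xi_\alpha$ and $f=\xi_\alpha^2$. The entries of $\Delta(u)-\Delta$ are sub-Gaussian with variance proxy $\Delta_e^2/N$, so (c) follows from \eqref{eq:net}.
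\end{proof}

\subsubsection{Accuracy of Algorithm 1}

\begin{prop}\label{prop:est}
Fix $r,L$ and $\eta,u,h>0$ with $u+h<1$. There are constants $\delta,\ell,q,R,C$ such that the following holds for $n\ge C$ and $\rho\le1/C$. In every pure window with $\|\Delta\|\ge\sigma$, we have $\E\|\hD\|_F^2\le C\|\Delta\|^2$ and
\begin{equation}\label{eq:gain}
\E\big[2\ip\hD\Delta-\|\hD\|_F^2\big]\ge\sigma^2\sum_{i\le r}g_u(\theta_i)-\eta\|\Delta\|^2 .
\end{equation}
\end{prop}

The projections in Algorithm 1 do not change when all $\xi_\alpha$ are rescaled. In the proof we therefore divide $\xi_\alpha$, $\Delta$ and $\sigma$ by $\|\Delta\|$, so that $\|\Delta\|=1$ and $\sigma\le1$. This preserves \eqref{eq:cellmom} and Lemma \ref{lem:cells}. The next two lemmas use this normalization.

\begin{lem}[The initial subspace]\label{lem:init}
Let $\eta,\delta\in(0,1/2)$. There are $\ell,q$ and $\zeta>0$ such that, if $n\ge1/\zeta$, $\rho\le\zeta$ and $\|\Delta\|_F^2\le\zeta n$, then
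\[
\E\sum_{i\le r}s_i(\Pi_0\Delta\Pi_0)^2\ge\sigma^2\sum_{i\le r}g_u(\theta_i)-C_r\eta ,
\]
where $C_r$ depends only on $r$.
\end{lem}

\begin{proof}
Put $\bar\sigma=\sigma/\sqrt u$. Let $(\lambda_i,v_i)$, $i\le r$, be the leading eigenpairs of $\Delta$, so that
\[
\sigma^2g_u(\theta_i)=(|\lambda_i|-\bar\sigma^2/|\lambda_i|)_+^2 .
\]
An index with $|\lambda_i|<\bar\sigma+\eta$ contributes at most $4\eta^2$, and we discard it. The remaining indices satisfy $|\lambda_i|\ge\eta$ and $\bar\sigma/|\lambda_i|\le1-\eta$. Choose $\ell$ with $4(1-\eta)^{2\ell}/\delta\le\eta^6$, and then $q$ with $q^\ell/(q)_\ell\le1+\eta$. In this proof, $o(1)$ tends to zero with $\zeta$ when the other constants are fixed.

\smallskip
\emph{Step 1: conditioning.} Given all the arrival times, the matrices $Y_1,\dots,Y_q$ are independent. Write $Y_c=\Delta+D_c+Z_c$, where $\Delta+D_c$ is the conditional mean. Let $k_{c,e}$ be the number of cells of the pair $e$ that arrive in the $c$th interval. Then
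\[
(D_c)_e=\Delta_e\Big(\frac{qk_{c,e}}{Nu}-1\Big),\qquad\Var\big((Z_c)_e\mid U\big)\le\frac{q^2k_{c,e}}{u^2N}\cdot\frac{\sigma^2}n=O(1/n).
\]
The matrix $\E[Z_c^2\mid U]$ is diagonal, and its entries are the row sums of these variances. By \eqref{eq:cellmom}, \eqref{eq:net} and Hoeffding's inequality, with probability $1-o(1)$ the arrival times satisfy
\begin{equation}\label{eq:goodU}
\|D_c\|=o(1),\qquad\E[Z_c^2\mid U]\preceq(1+o(1))q\bar\sigma^2I\qquad(c\le q).
\end{equation}
The quantity to be bounded is nonnegative, so we may fix such arrival times. All expectations below are conditional on them.

\smallskip
\emph{Step 2: products of noise matrices.} For a tuple $\mathbf c=(c_1,\dots,c_j)$ of distinct indices, which we call colours, put $Z_{\mathbf c}=Z_{c_1}\cdots Z_{c_j}$. Let $W_j$ be the average of $Z_{\mathbf c}$ over all such tuples, and let $W_0=I$. We claim that for $j,j'\le\ell$,
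\begin{equation}\label{eq:Wj}
\E W_j^\top W_{j'}=0\quad(j\ne j'),\qquad\|\E W_j^\top W_j\|\le(1+\eta)\bar\sigma^{2j}+o(1).
\end{equation}
The matrix $\E Z_{\mathbf c}^\top Z_{\mathbf c'}$ vanishes unless $\mathbf c'$ is a permutation of $\mathbf c$. By \eqref{eq:goodU}, the terms with $\mathbf c'=\mathbf c$ contribute at most $(1+o(1))(q\bar\sigma^2)^j/(q)_j$ in total.

Now let $\mathbf c'\ne\mathbf c$ be a permutation of $\mathbf c$, and let $x,y$ be unit vectors. Expand $\E\ip{Z_{\mathbf c}x}{Z_{\mathbf c'}y}$ over pairs of walks $(i_0,\dots,i_j)$ and $(i_0,i_1',\dots,i_j')$. A nonzero term requires the two steps of each colour to use the same pair of nodes. Its modulus is then $O(n^{-j})|x_{i_j}y_{i_j'}|$.

If the first walk had $j+1$ distinct nodes, the second would traverse the same path from the same end. This would force $\mathbf c'=\mathbf c$. So the two walks together visit at most $j$ nodes. Using $2|x_iy_{i'}|\le x_i^2+y_{i'}^2$, we see that the sum of $|x_{i_j}y_{i'_j}|$ over such pairs of walks is $O(n^{j-1})$. Thus $\|\E Z_{\mathbf c}^\top Z_{\mathbf c'}\|=O(1/n)$, and \eqref{eq:Wj} follows.

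\smallskip
\emph{Step 3: expansion of $M$.} Expand $M$ into words in the letters $\Delta$, $D_c$ and $Z_c$. The letters $Z_c$ within a word are independent. Multiplying on either side by $\Delta$, by $D_c$, or by an independent $Z_c$ multiplies $\tn\cdot$ by at most $1$, $o(1)$ or $O(1)$, respectively. Since $\|\Delta\|_F=o(\sqrt n)$, it follows that $\tn{M-W_\ell}=o(\sqrt n)$. Hence
\begin{equation}\label{eq:MF}
\E\|M\|_F^2\le(2\bar\sigma^{2\ell}+o(1))\,n .
\end{equation}
By \eqref{eq:sandwich}, we also have $\tn{\Delta Z_cF}=o(1)\tn F$ whenever $F$ is independent of $Z_c$. So when $M$ acts on $v_i$, only the words of the form $Z\cdots Z\Delta\cdots\Delta$ contribute more than $o(1)$. With errors that are $o(1)$ in $L^2$,
\[
x_i:=\lambda_i^{-\ell}Mv_i=\sum_{j=0}^\ell\lambda_i^{-j}W_jv_i+o(1),\qquad\Delta x_i=\lambda_iv_i+o(1).
\]
By \eqref{eq:Wj},
\begin{equation}\label{eq:xnorm}
\E|x_i|^2\le\frac{1+\eta}{1-\bar\sigma^2/\lambda_i^2}+o(1).
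\end{equation}
Moreover, with errors that are $o(1)$ in $L^1$,
\[
x_i^\top\Delta x_{i'}=x_i^\top\Delta v_{i'}+o(1)=\lambda_i\one_{i=i'}+o(1).
\]

\smallskip
\emph{Step 4: projection.} We have $\|(I-\Pi_0)M\|\le\|M\|_F/\sqrt{n_0}$. So \eqref{eq:MF} and the choice of $\ell$ give $\E|(I-\Pi_0)x_i|^2\le\eta^6+o(1)$. Since $\E|\Delta x_i|^2\le1+o(1)$, replacing $x_i$ and $x_{i'}$ by their projections changes $x_i^\top\Delta x_{i'}$ by at most $3\eta^3+o(1)$ in $L^1$.

Let $X$ have columns $\Pi_0x_i$, and let $\Lambda=\diag(\lambda_i)$. By Markov's inequality, the event
\[
\Omega=\{\|X^\top\Delta X-\Lambda\|_F\le\eta^2\}
\]
has probability at least $1-C_r\eta$.

Work on $\Omega$. Let $X_+$ and $\Lambda_+$ be the parts with $\lambda_i>0$. Then $\Gamma:=X_+^\top X_+\succeq X_+^\top\Delta X_+\succeq\eta I/2$. The compression of $\Delta$ to the range of $X_+$ is $\Gamma^{-1/2}X_+^\top\Delta X_+\Gamma^{-1/2}$. It is positive definite, has norm at most one, and is within Frobenius distance $2\eta$ of $\Gamma^{-1/2}\Lambda_+\Gamma^{-1/2}$. As $(\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}\ge|x_i|^{-2}$, we have
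\[
\|\Gamma^{-1/2}\Lambda_+\Gamma^{-1/2}\|_F^2=\sum_{i,i'}\lambda_i\lambda_{i'}(\Gamma^{-1})_{ii'}^2\ge\sum_{i:\lambda_i>0}\frac{\lambda_i^2}{|x_i|^4}.
\]
The same argument applies to the negative $\lambda_i$. Cauchy interlacing at the two ends of the spectrum then gives, on $\Omega$,
\[
\sum_{i\le r}s_i(\Pi_0\Delta\Pi_0)^2\ge\sum_i\lambda_i^2|x_i|^{-4}-C_r\eta .
\]
By H\"older's inequality, $\E[\one_\Omega|x_i|^{-4}]\ge\pr(\Omega)^3/(\E|x_i|^2)^2$. Now \eqref{eq:xnorm} completes the proof.
\end{proof}

\begin{lem}[Halving loses little]\label{lem:halve}
If $\delta\le h$, then
\[
\E\max_{i\le r}\big(s_i(\Pi_0\Delta\Pi_0)-s_i(\Pi_{j_*}\Delta\Pi_{j_*})\big)_+\le C\big((\delta/h)^{1/4}+\sqrt\rho\big),
\]
where $C$ depends only on $r$ and $L$.
\end{lem}

\begin{proof}
Fix $j<j_*$. On the range of $\Pi_j$, consider
\[
B_j=\Pi_j\Delta(u_j)\Pi_j,\qquad B'=\Pi_j\Delta(u_{j+1})\Pi_j,\qquad\widehat B=\Pi_jY(I_j)\Pi_j ,
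\]
so that $B_{j+1}=\Pi_{j+1}B'\Pi_{j+1}$. Let the columns of $V$ be the $r$ leading eigenvectors of $B_j$, and put
\[
\psi=\|(\widehat B-B_j)V\|_F+\|(B'-B_j)V\|_F+n_j^{-1/2}\|\widehat B-B'\|_F .
\]
Both $\Pi_j$ and $V$ are $\cF_{u_j}$-measurable. Lemma \ref{lem:cells}(b) and \eqref{eq:sandwich} therefore give
\begin{equation}\label{eq:psi}
\E\psi^2\le\frac{Cn_j}{n|I_j|}\le C\,\frac\delta h\,2^{-j}(j+2)^2 .
\end{equation}
We claim that for every $i\le r$,
\begin{equation}\label{eq:onestep}
s_i(B_{j+1})\ge s_i(B_j)-2\psi-(1+2\|B'\|)\sqrt\psi .
\end{equation}
Let $\bar s=s_{n_j/2}(\widehat B)$ be the smallest singular value that is kept.

Suppose first that $s_i(B_j)\le\bar s+\sqrt\psi$. By Weyl's inequality on the range of $\Pi_{j+1}$, and because $n_j\ge4r$,
\[
\bar s\le s_i(B_{j+1})+s_{n_j/2-i+1}(\widehat B-B')\le s_i(B_{j+1})+2\psi .
\]
This gives \eqref{eq:onestep}.

Suppose next that $s_i(B_j)>\bar s+\sqrt\psi$. Let $V_i$ consist of the first $i$ columns of $V$, with $B_jV_i=V_i\Lambda_i$, and put $F=(\Pi_j-\Pi_{j+1})V_i$. Since $\Pi_{j+1}$ commutes with $\widehat B$,
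\[
F\Lambda_i=\widehat BF-(\Pi_j-\Pi_{j+1})(\widehat B-B_j)V_i .
\]
Hence $s_i(B_j)\|F\|\le\bar s\|F\|+\psi$, and so $\|F\|\le\sqrt\psi$. It follows that
\[
\|V_i^\top B_{j+1}V_i-\Lambda_i\|\le2\|B'\|\sqrt\psi+\psi ,
\]
which again gives \eqref{eq:onestep}.

By Lemma \ref{lem:cells}(c), $\E\|B'\|^2\le C$. So \eqref{eq:psi} shows that the expected losses in \eqref{eq:onestep} sum to at most $C(\delta/h)^{1/4}$. Replacing $\Delta(u_0)$ and $\Delta(u_{j_*})$ by $\Delta$ costs a further $C\sqrt\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
It suffices to prove \eqref{eq:gain} for small $\eta$, with $C_r\eta$ in place of $\eta$. Choose $\delta$ so that the bound in Lemma \ref{lem:halve} is at most $\eta$ for small $\rho$. Take $\ell,q,\zeta$ from Lemma \ref{lem:init}, and put $R=\lceil5r/(u\zeta^2)\rceil$. We first show that
\begin{equation}\label{eq:PiD}
\E\|\Pi\Delta\Pi\|_F^2\ge\sigma^2\sum_{i\le r}g_u(\theta_i)-C_r\eta .
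\end{equation}
If $\|\Delta\|_F^2\le\zeta n$, this follows from the two lemmas, since all the singular values involved are at most one.

Otherwise, let $y_1,\dots,y_n$ be the eigenbasis of $Y=Y((0,u])$. Lemma \ref{lem:cells}(b) gives $\E Y=\Delta$ and $\E\|Y\|_F^2\le5n/u$. By the Cauchy--Schwarz inequality,
\[
\zeta n\le\E\ip Y\Delta\le(5n/u)^{1/2}\Big(\E\sum_{i\le n}(y_i^\top\Delta y_i)^2\Big)^{1/2}.
\]
The $R$ random eigenvectors therefore give $\E\|\Pi\Delta\Pi\|_F^2\ge Ru\zeta^2/5\ge r$. This also implies \eqref{eq:PiD}.

The projection $\Pi$ is $\cF_{u_{j_*}}$-measurable and has bounded rank. By Lemma \ref{lem:cells} and \eqref{eq:sandwich},
\[
\E\|\hD-\Pi\Delta\Pi\|_F^2\le C(n^{-1}\log^2n+\rho).
\]
Both claims follow, because $2\ip\hD\Delta-\|\hD\|_F^2=\|\Pi\Delta\Pi\|_F^2-\|\hD-\Pi\Delta\Pi\|_F^2$.
\end{proof}

\subsubsection{Level and power of the betting statistics}

\begin{lem}[Level]\label{lem:level}
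In a pure window with $P=Q$, we have $\E e^S\le1$. In any window, $\E e^{S'(t',H)}\le1$ if $\mathcal I(t',H)$ contains no change point.
\end{lem}

\begin{proof}
Let $\bar x$ and $\bar y$ be averages of $a_0$ and $b_0$ independent $\mathrm{Ber}(p)$ variables. We claim that $\E\exp\phi_\mu(z;\bar x,\bar y)\le1$ for all $z$. By symmetry we may take $z>0$. Put $z'=z-z^2/(2\mu)$ and $\lambda=a_0(1-e^{-z/a_0})$. Then $0\le\lambda\le z$ and $\lambda\ge z-z^2/(2a_0)$, so
\[
b_0\log(1+\lambda/b_0)\ge\lambda-\lambda^2/(2b_0)\ge z' .
\]
Therefore
\[
\E e^{z'\bar y-z\bar x}\le\exp\big(p[b_0(e^{z'/b_0}-1)-\lambda]\big)\le1,
\]
which is the claim.

The estimate $\hD_i$ is $\cF_{(i+1)h}$-measurable, and $f=e^{\phi_\mu}-1$ vanishes on empty cells. By Lemma \ref{lem:cells}(a), the exponential of the $i$th inner sum in \eqref{eq:S} has conditional mean
\[
\prod_\alpha\big(1+h\,w_\alpha((i+1)h)\,\E f\big)\le1 .
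\]
That sum is $\cF_{(i+2)h}$-measurable, so iterating gives $\E e^S\le1$.

For $S'$ we use the claim with one observation on each side. We condition on $\hD_*$ if $N\ge2$, and on $\cF_{1-h}$ if $N=1$.
\end{proof}

\begin{lem}[Constant power]\label{lem:power}
Fix $r,L$ and $\eps'\in(0,1)$. There are $h$, constants for Algorithm 1, and $c>0$ such that the following holds for large $n$ and small $\rho$. In every pure window with $(1-\eps')\theta_1\ge1$,
\begin{equation}\label{eq:power1}
\pr\Big(S\ge n\sum_{i\le r}J((1-\eps')\theta_i)+cn\theta_1^2\Big)\ge c .
\end{equation}
Suppose in addition that the earlier snapshots in \eqref{eq:Sloc} have mean $P$, that the later ones have mean $Q$, and that $H\|\Delta\|^2\ge\rho$. Then
\begin{equation}\label{eq:power2}
\pr\big(S'(t',H)\ge cH\|\Delta\|^2/\rho\big)\ge c .
\end{equation}
\end{lem}

\begin{proof}
For each $u=ih$ take the constants of Proposition \ref{prop:est}, with $h$ and $\eta$ to be chosen. Here $o(1)$ refers to $n\to\infty$ and $\rho\to0$. Put $\Sigma=m\|\Delta\|^2/\rho=n\theta_1^2$.

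For every real $z$ we have $\E\phi_\mu(z;\bar x_\alpha,\bar y_\alpha)\ge z\Delta_e-\rho z^2/(2\mu)$. By Lemma \ref{lem:cells}(a), the conditional mean of the $i$th inner sum in \eqref{eq:S} is at least
\[
\frac{hm}{4\rho}\Big[2\ip{\hD_i}{\Delta((i+1)h)}-(1+4L\rho)\|\hD_i\|_F^2\Big].
\]
The matrix $\hD_i$ has bounded rank, and $\E\|\hD_i\|_F^2\le C\|\Delta\|^2$. So by Lemma \ref{lem:cells}(c), the bracket has the same mean as $2\ip{\hD_i}\Delta-\|\hD_i\|_F^2$, up to $o(1)\|\Delta\|^2$. Now use \eqref{eq:gain}, the identity $m\sigma^2/\rho=n$, the monotonicity of $g_u$ in $u$, and \eqref{eq:Jint}. They give
\[
\E S\ge\frac n4\sum_{i\le r}\int_0^{1-2h}g_u(\theta_i)\,du-(\eta+o(1))\Sigma\ge n\sum_{i\le r}J(\theta_i)-(rh+\eta+o(1))\Sigma .
\]
By \eqref{eq:slack}, we can choose $h$ and $\eta$ so small that, for some $c>0$,
\[
\E S\ge n\sum_{i\le r}J((1-\eps')\theta_i)+2c\Sigma .
\]

Next, $\phi_\mu(z;x,y)\le z(y-x)$. The $i$th sum of these linear terms has conditional mean $\frac{hm}{2\rho}\ip{\hD_i}{\Delta((i+1)h)}$ and conditional variance at most $C(m/\rho)\|\hD_i\|_F^2$. The bounded rank of $\hD_i$, Lemma \ref{lem:cells}(c) and H\"older's inequality then give $\|S_+\|_{L^{4/3}}\le C\Sigma$. For $x\ge0$,
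\begin{equation}\label{eq:PZ}
\E S\le x+\|S_+\|_{L^{4/3}}\,\pr(S>x)^{1/4}.
\end{equation}
This proves \eqref{eq:power1}, after decreasing $c$.

For \eqref{eq:power2}, put $\Sigma'=H\|\Delta\|^2/\rho\ge1$. If $N\ge2$, the mean of $S'$ given $\hD_*$ is at least
\[
\frac H{8\rho}\big[2\ip{\hD_*}\Delta-\|\hD_*\|_F^2\big].
\]
If $N=1$, its mean given $\cF_{1-h}$ is at least
\[
\frac h{8\rho}\big[2\ip{\hD_*}{\Delta(1-h)}-(1+4L\rho)\|\hD_*\|_F^2\big].
\]
For small $h$ and $\eta$, the quantity $g_{1-2h}(\theta_1)-\eta\theta_1^2$ is at least a positive constant times $\theta_1^2$. So in both cases \eqref{eq:gain} gives $\E S'\ge c'\Sigma'$ for some $c'>0$. The linear part of $S'$ has conditional variance at most $CH\|\hD_*\|_F^2/\rho$, and as before $\|S'_+\|_{L^{4/3}}\le C\Sigma'$. Now apply \eqref{eq:PZ} to $S'$.
\end{proof}

\subsection{Multiple Change Points}\label{sec:multiple}

All the runs of Algorithm 2 share the same data. The next lemma shows that repeating them nevertheless raises the power.

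\begin{lem}[Amplification]\label{lem:amp}
Let $\rho\le1/2$, $\eps\in(0,1)$ and $p=\eps/16$. Suppose that an event determined by the perturbed data and the subsequent random choices of one run has probability at least $c$. Then the probability that it fails in all $G$ runs is at most $G^{-p}/c$.
\end{lem}

\begin{proof}
We use \cite[Corollary 1.11]{MOS}. On a finite product probability space, let $\mathcal T$ be the tensor product of the operators $e^{-t}\mathrm{Id}+(1-e^{-t})\E$. That result states that $\|\mathcal Tf\|_{p'}\ge\|f\|_p$ for positive $f$, whenever $p'<p<1$ and $e^t\ge(1-p')/(1-p)$. It extends to $f\ge0$ by taking limits. Its hypothesis holds for $p'=-p$ and $e^{-t}=1-2p$.

Consider one entry of the data. Let $\nu$ be its law, $\mathcal K$ the perturbation kernel, and $\nu'=\nu\mathcal K$. Since $\nu'$ is Bernoulli with parameter at most $\rho$,
\[
\mathcal K(x,\cdot)\ge\tfrac\eps4\mathrm{Ber}(\rho)\ge2p\,\nu' .
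\]
So $\mathcal K=(1-2p)\widetilde{\mathcal K}+2p\nu'$ for a Markov kernel $\widetilde{\mathcal K}$ with $\nu\widetilde{\mathcal K}=\nu'$. As operators on functions, $\mathcal K=\mathcal T\widetilde{\mathcal K}$, and this identity passes to the product over all entries.

Let $f\in[0,1]$ be the probability of the event given the perturbed data. Its probability given the original data is $g=\mathcal Kf$, and
\[
\|g\|_{-p}\ge\|\widetilde{\mathcal K}f\|_p\ge(\E\widetilde{\mathcal K}f)^{1/p}\ge c^{1/p}.
\]
The runs are independent given the original data. As $(1-g)^G\le\min(1,(Gg)^{-1})\le(Gg)^{-p}$, the failure probability is at most $G^{-p}\E g^{-p}\le G^{-p}/c$.
\end{proof}

\begin{thm}[Detection and localization]\label{thm:upper}
Fix $\eps\in(0,1/2)$ and an integer $r\ge1$. There is $C=C(\eps,r)$ such that the following holds for $n\ge C$, $\rho\le1/C$, all $T$ and all $\beta\in(0,1/2)$. With constants depending only on $\eps$ and $r$, and a suitable $G\le\beta^{-C}$, Algorithm 2 has these properties for every sequence with edge probabilities at most $\rho$.
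\begin{enumerate}
\item[(a)] With probability at least $1-(K+1)\beta$, every returned interval contains a change point.
\item[(b)] Suppose that $\tau_k$ satisfies
\begin{equation}\label{eq:cond}
n\sum_{i\le r}J((1-\eps)\theta_{k,i})\ge\log\frac T{m_k}+C\log\frac1\beta .
\end{equation}
Then, with probability at least $1-\beta$, some returned interval is contained in $[\tau_k-h_k,\tau_k+h_k]$, where
\[
h_k=\min\Big\{\frac{C\rho}{\|\Delta_k\|^2}\log\frac{n\theta_{k,1}^2}\beta,\ \frac{m_k}3\Big\}.
\]
\item[(c)] Suppose that all change points satisfy \eqref{eq:cond}. Then, with probability at least $1-(2K+1)\beta$, exactly $K$ intervals are returned, and the $k$th contains $\tau_k$ and lies within distance $h_k$ of it.
\end{enumerate}
The algorithm uses $O(\beta^{-C}Tn^2(n+\log^2T))$ operations, counting an eigendecomposition as cubic in the dimension.
\end{thm}

\begin{proof}
Let $L=L_1^2$, where $L_1$ is a large integer depending on $\eps$. Take the constants of Lemma \ref{lem:power} with $\eps'=\eps/2$, and put $G=\lceil(2/(c\beta))^{16/\eps}\rceil$. In each run, the perturbed data follow our model with the same $\rho$ and the same change points. Their jumps are $(1-\eps/4)\Delta_k$.

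\smallskip
(a) Call a window \emph{null} if all snapshots in its blocks and its gap have the same mean. There are at most $L^2T/N$ windows of scale $N$. By Lemma \ref{lem:level} and Markov's inequality, the probability that some null window is flagged is at most $\sum_NL^2\beta\pi_N\le\beta$.

At most $6L^3K$ windows of each scale are not null. In each of them, the probability that some interval without a change point passes Step 3 is at most
\[
\sum_H\frac NH\cdot\frac{\beta\pi_NH^2}{N^2}\le2\beta\pi_N .
\]
These probabilities sum to at most $K\beta$.

\smallskip
(b) \emph{Choice of a window.} Let $\kappa_k=\min(a_k,b_k)$, so that $m_k\le\kappa_k\le2m_k$. If $\kappa_k<2L_1$, take
\[
N=1,\qquad t=\tau_k,\qquad a_0=\min(a_k,L),\qquad b_0=\min(b_k,L).
\]
Otherwise, take the scale $N\ge2$ with $L_1\le\kappa_k/N<2L_1$, and
\[
t=N\lfloor\tau_k/N\rfloor,\qquad a_0=\min(\lfloor a_k/N\rfloor-2,L),\qquad b_0=\min(\lfloor b_k/N\rfloor-2,L).
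\]
In both cases the blocks lie in the two segments adjacent to $\tau_k$, so the window is pure. Moreover,
\[
\frac{m_k}{2L_1}\le N\le2m_k,\qquad\frac1m=\frac1{Na_0}+\frac1{Nb_0}\le\frac{1+O(1/L_1)}{m_k}.
\]
Choose $L_1$ so that $m\ge(1-\eps/4)m_k$. For the perturbed data, the window then has $\theta_i\ge(1-\eps/2)\theta_{k,i}$. Hence $(1-\eps')\theta_i\ge(1-\eps)\theta_{k,i}$. The right side of \eqref{eq:cond} is positive, so $(1-\eps)\theta_{k,1}>1$, and Lemma \ref{lem:power} applies.

\smallskip
\emph{The window is flagged.} Put $\Sigma=n\theta_{k,1}^2=m_k\|\Delta_k\|^2/\rho$. By \eqref{eq:Jint} and \eqref{eq:cond},
\begin{equation}\label{eq:Sigma}
\Sigma\ge n,\qquad\log(T/m_k)+C\log(1/\beta)\le r\Sigma/4 .
\end{equation}
The constants $C_1,C_2,C_3$ below do not depend on $C$. By \eqref{eq:Sigma}, $\log(G/(\beta\pi_N))\le C_1\log(\Sigma/\beta)$. So the threshold in Step 2 is at most $\log(T/m_k)+C_2\log(\Sigma/\beta)$.

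By \eqref{eq:power1}, \eqref{eq:cond} and Lemma \ref{lem:amp}, with probability at least $1-\beta/2$,
\[
\bar S\ge\log(T/m_k)+C\log(1/\beta)+c\Sigma/2 .
\]
For large $C$, this exceeds the threshold.

\smallskip
\emph{A short candidate exists.} Put $x=C_3m_k\log(\Sigma/\beta)/\Sigma$, with $C_3=2(C_1+2)/c$. By \eqref{eq:Sigma}, $x\le m_k/(36L_1)$ when $C$ is large. Let $H$ be the least power of two with $H\ge\max(1,x)$. Then
\[
H\le N,\qquad H-1\le2x,\qquad N/H\le\Sigma .
\]
Let $t'=H\lfloor\tau_k/H\rfloor$. The earlier snapshots in $S'(t',H)$ lie in the segment that ends at $\tau_k$, and the later ones lie in the next segment. By \eqref{eq:power2} and Lemma \ref{lem:amp}, with probability at least $1-\beta/2$,
\[
\bar S'(t',H)\ge\frac{cH\|\Delta_k\|^2}{2\rho}\ge(C_1+2)\log\frac\Sigma\beta\ge\log\frac{GN^2}{\beta\pi_NH^2}.
\]

So with probability at least $1-\beta$, the interval $\mathcal I(t',H)$ is a candidate. It contains $\tau_k$ and has diameter $3(H-1)$. Step 4 keeps either this interval or one that meets it and is no longer. The kept interval lies within distance $6(H-1)\le12x\le h_k$ of $\tau_k$.

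\smallskip
(c) The sets $[\tau_k-h_k,\tau_k+h_k]$ are disjoint, and each contains exactly one change point. On the event in (a), at most $K$ intervals are returned, because they are disjoint. The claim now follows from (b) and a union bound.

\smallskip
Finally, one run costs $O(n^3+n^2N\log(2N))$ operations for a window of scale $N$. There are $O(T/N)$ such windows, and summing over the scales gives the running time.
\end{proof}

\begin{rem}\label{rem:sharp}
Suppose that $n\sum_{i\le r}J((1-2\eps)\theta_{k,i})\ge\log(T/m_k)$. By \eqref{eq:slack}, the left side of \eqref{eq:cond} then exceeds $\log(T/m_k)$ by at least $cn$. So \eqref{eq:cond} holds for large $n$ if $\log(1/\beta)=o(n)$. Given a bound $K\le\bar K\le T$ with $\log\bar K=o(n)$, take $\beta=1/(n\bar K)$. All such change points are then found, with no false discovery, with probability $1-O(1/n)$ and in time polynomial in $n$ and $T$. This matches Theorem \ref{thm:lower} under the assumptions of that theorem.
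\end{rem}

\begin{rem}
When the edge probabilities are of order $\rho$, a two-point argument shows that a localization error of order $\lfloor\rho/\|\Delta_k\|_F^2\rfloor$ is unavoidable, even if both means are known; see \cite{WYR}. For jumps of bounded rank, $h_k$ is within a logarithmic factor of the oracle rate $\rho/\|\Delta_k\|_F^2$. If $m_k\log(n/\beta)=o(n)$, then $h_k<1$ for large $n$, and $\tau_k$ is recovered exactly.
\end{rem}

\begin{cor}[Minimax threshold in operator norm]\label{cor:minimax}
Suppose that $\rho\to0$, $T/\kappa\to\infty$ and $2\le K_0=o(T/\kappa)$. Among sequences with edge probabilities at most $\rho$, test $K=0$ against
\[
1\le K\le K_0,\qquad\min_{0\le k\le K}(\tau_{k+1}-\tau_k)\ge\kappa,\qquad\min_k\|\Delta_k\|\ge\mathfrak S .
\]
Let $\theta_*>1$ solve $nJ(\theta_*)=\log(T/\kappa)$, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] \emph{(Lower bound)} Suppose that $\kappa d\to\infty$ and $\log(T/\kappa)=o(n\kappa d)$. If $\mathfrak S\le(1-\eps)\theta_*\sqrt{d/\kappa}$, the hypotheses are asymptotically indistinguishable.
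\item[(b)] \emph{(Upper bound)} If $\mathfrak S\ge(1+\eps)\theta_*\sqrt{d/\kappa}$, they are consistently distinguishable in polynomial time.
\end{enumerate}
\end{cor}

\begin{proof}
(a) We have $\theta_*^2=O(1+n^{-1}\log(T/\kappa))=o(\kappa d)$. Apply Lemma \ref{lem:lower} with $r=1$, $\ell_0=\kappa$, all $c_s=1$, $\theta_1=(1-\eps/2)\theta_*$, and $\eps/2$ in place of $\eps$. For large $n$, the resulting sequences belong to the alternative.

(b) Run Algorithm 2 with $r=1$, $\beta=1/n$, and $\eps/4$ in place of $\eps$. Reject if it returns an interval. By Theorem \ref{thm:upper}(a), the type I error is at most $1/n$.

Under the alternative, some segment has length at least $T/(K_0+1)\gg\kappa$. A change point adjacent to it has $m_k\ge(1-o(1))\kappa$. Hence $(1-\eps/4)\theta_{k,1}\ge(1+\eps/2)\theta_*$ for large $n$, and \eqref{eq:slack} gives \eqref{eq:cond}. By Theorem \ref{thm:upper}(b), the type II error is at most $1/n$.
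\end{proof}

\end{document}
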